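# How many edge-steps reveal hidden homophily in the K-groups preferential attachment model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $K$-groups preferential attachment (KPA) model of Tian, Zhang and Jiang, a network grows by vertex-steps, with probability $q$, and by edge-steps otherwise. A parameter $\theta$ controls homophily, and $\theta=1$ means that there is none. We hide the group labels, keep the growth history, and ask how many edge-steps are needed before homophily can be seen.

Fix $\theta\in(0,1)$ and keep $q$ bounded away from zero. We prove that the Kullback–Leibler divergence $H_T$ from the model without homophily, after $T$ steps, satisfies $1+H_T\asymp 1+T(1-q)^{1/(1-\theta)^2}$ uniformly in $T$ and $q$. A consistent test of $\theta$ against $1$ exists exactly when the expected number of edge-steps is of larger order than $T^{\theta(2-\theta)}$. We also find the order of the best degree-weighted correlation with the hidden partition. For a deterministic schedule in which vertex-steps have positive lower density, the infinite history obeys an all-or-nothing law. If the sum of $t^{-\theta(2-\theta)}$ over the edge-step times diverges, the history determines the whole partition. If it converges, the law of the history is equivalent to the law without homophily.

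## 1. Introduction

Preferential attachment explains heavy-tailed degrees by letting popular nodes attract new links [3]. In the version of Chung and Lu [7], each step either brings a new node with one edge (a vertex-step) or joins two existing nodes (an edge-step). Alves, Ribeiro and Sanchis [2] let the frequency of the two operations vary with time.

Tian, Zhang and Jiang [15] added homophily to the Chung–Lu process. In their KPA model every node belongs to one of $K$ groups. They assume that the labels are observed, and they estimate the homophily parameter $\theta$ at rate $\sqrt T$. The Fisher information for $\theta$ that they obtain does not involve the vertex-step probability $q$. With labels, therefore, the two operations are equally informative.

A platform often knows who linked to whom and when, but not the interests behind the links. The limiting degree distribution is then of no help: by Theorem 3 of [15], it is the same in every group and for every $\theta$. The two operations also stop being alike. The first link of a new user involves a fresh unknown label. A link between two old users involves labels about which the history already says something, so it can confirm or contradict a guess. We ask how many links of the second kind are needed.

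Hidden communities have been studied in other growing networks. Hajek and Sankagiri [11] recover labels in a block preferential attachment model by using differences in degree growth. Wang and Wang [17] recover the labels of hubs when the groups have different neighbor-degree profiles. Crane and Xu [8] and Wang and Xu [16] treat separate community trees overlaid with random noise. Closest to our setting are the community modulated trees of Bhamidi, Fan, Fraiman and Nobel [6], who point out the difficulty of the case where the groups are locally indistinguishable. Ben-Hamou and Velona [5] estimate the mixing parameter of such a tree from its history, using the fact that their nodes arrive in pairs of opposite type. None of these models has edge-steps of the KPA kind.

We determine the information in the label-free history up to multiplicative and additive constants, uniformly from the case with no edge-steps to the case with linearly many. The detection threshold is $T^{\theta(2-\theta)}$ edge-steps, an exponent that moves continuously through $(0,1)$. For the infinite history, one series decides between equivalence and singularity, as in Kakutani's theorem for product measures [12]. The same series decides whether the partition can be recovered.

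Several of our tools have a history. Comparing two independent labelings underlies the contiguity theorem for the stochastic block model [14], and drawing both from the posterior is standard in Bayesian inference; see [13]. Tests that search over partitions appear in [4]. Geometrically discounted scores come from broadcasting on trees [9], which is studied on recursive and preferential attachment trees in [1].

Section 2 describes the model. Section 3 gives the orders of the information and of the best correlation. Section 4 treats detection and recovery, and Section 5 treats a change point. The proofs are in Section 6.

## 2. Model

Let $G_t$ be the graph after $t$ steps, with nodes numbered in order of arrival. Write $v_t=1$ if step $t$ is a vertex-step and $v_t=0$ if it is an edge-step. We call $(v_t)$ the schedule and put $V_t=v_1+\dots+v_t$. The edge added at step $t$ is $e_t=(w_t,u_t)$, and $g_u\in\{1,\dots,K\}$ is the label of node $u$. The first two assumptions hold throughout.

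**Assumption 1.** The labels are hidden. At time $T$ one observes $\mathcal G_T=\sigma(v_t,e_t:t\le T)$.

**Assumption 2.** We have $K\ge2$, and the group probabilities $p_1,\dots,p_K$ are positive. The graph $G_0$ has $n_0$ nodes of degree one. Their labels are assigned uniformly at random subject to group $k$ having exactly $p_kn_0$ nodes.

For the schedule we use one of two alternatives. The first is the schedule of [15].

**Assumption 3.** The $v_t$ are i.i.d. Bernoulli variables with mean $q\in[q_*,1]$, where $q_*>0$ is fixed.

**Assumption 4.** The schedule is deterministic, and $V_t\ge q_0t-1/q_0$ for all $t$, where $q_0\in(0,1)$ is fixed.

Fix $\theta\in(0,1)$ and put
$$\lambda=1-\theta,\qquad \kappa=1-\lambda^2=\theta(2-\theta).$$
The total degree of $G_t$ is $n_t=n_0+2t$. Let $\pi_t(u)=d_u(t)/n_t$, where $d_u(t)$ is the degree of $u$, and write $\pi_t(f)=\sum_u\pi_t(u)f(u)$. Let $P_t^k=\pi_t\{u:g_u=k\}$. Let $\mathcal F_t$ be generated by $\mathcal G_t$ and the labels in $G_t$.

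The connection probabilities in Lemmas 1–2 of [15] can be written as follows. Given $\mathcal F_t$, a vertex-step creates a node $w$ with label $k$ and joins it to $u$ with probability
$$p_k\,\pi_t(u)\Big(\theta+\lambda\frac{\mathbf 1\{g_u=k\}}{P_t^k}\Big).\tag{1}$$
An edge-step adds $(w,u)$ with probability
$$\pi_t(w)\pi_t(u)\Big(\theta+\lambda\frac{\mathbf 1\{g_w=g_u\}}{P_t^{g_u}}\Big).\tag{2}$$
Loops and multiple edges are allowed. We write $\mathbb P_\theta$ for the resulting law. Putting $\theta=1$ in (1)–(2) gives the law $\mathbb P_1$ without homophily. Summing (1) and (2) gives the following lemma.

**Lemma 1.** *Condition on $\mathcal F_t$. In a vertex-step, $u$ has law $\pi_t(u)(\theta+\lambda p_{g_u}/P_t^{g_u})$. In an edge-step, both endpoints have law $\pi_t$, and for functions $f,f'$ on the nodes,*
$$\operatorname{Cov}\big(f(w),f'(u)\big)=\lambda\sum_{j=1}^K\frac{\big(x^j-P_t^j\pi_t(f)\big)\big(x'^j-P_t^j\pi_t(f')\big)}{P_t^j},\tag{3}$$
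*where $x^j=\pi_t(f\mathbf 1\{g=j\})$ and $x'^j=\pi_t(f'\mathbf 1\{g=j\})$.*

Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\theta,K,p,n_0$, and on $q_*$ or $q_0$ when the corresponding assumption is used.

## 3. Asymptotic results

Let $D$ denote Kullback–Leibler divergence, and define
$$H_T=D\big(\mathbb P_\theta|_{\mathcal G_T}\,\big\|\,\mathbb P_1|_{\mathcal G_T}\big),\qquad I_T=I_T(\theta)=\sum_{t=1}^T(1-v_t)\,t^{-\kappa}.$$

**Theorem 1.** *Under Assumption 4, for all $T\ge1$,*
$$1+H_T\asymp 1+I_T^{1/\lambda^2}.$$
*The upper bound holds for every deterministic schedule.*

**Theorem 2.** *Under Assumption 3, uniformly in $T\ge1$ and $q\in[q_*,1]$,*
$$1+H_T\asymp 1+T(1-q)^{1/(1-\theta)^2}.$$

So the information is bounded when $q=1$ and linear in $T$ for every fixed $q<1$. As $q\uparrow1$, the information per step vanishes faster than the frequency of edge-steps.

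To measure what can be learned about the groups, put
$$\psi(w,u)=\frac{\mathbf 1\{g_w=g_u\}}{p_{g_u}}-1,\qquad R_T=\mathbb E_\theta\sum_{w,u}\pi_T(w)\pi_T(u)\,\big(\mathbb E_\theta[\psi(w,u)\mid\mathcal G_T]\big)^2 .$$
This is the largest reduction in mean squared error, relative to the guess $0$, that a predictor of $\psi$ can achieve on a degree-biased pair of nodes.

**Theorem 3.** *Under Assumption 3, uniformly in $T\ge1$ and $q\in[q_*,1]$,*
$$R_T\asymp T^{-\theta(2-\theta)}+(1-q)^{\theta(2-\theta)/(1-\theta)^2}.$$

In particular, for fixed $q<1$ the groups can be partially recovered however weak the homophily is.

The exponents have a heuristic explanation. Knowing the labels in $G_N$ gives about $(N/t)^\kappa$ units of information on an edge-step at time $t$, hence about $N^\kappa I_T$ in total. Guessing those labels costs about $N$ units. The two balance at $N=I_T^{1/\lambda^2}$.

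## 4. Detection and recovery

### 4.1. With historical information

Fix a time $N\ge1$ and a set $A$ of nodes of $G_N$. Define a score $f=f_A$ by $f=\mathbf 1_A$ on $G_N$. When a node $w$ arrives at step $t+1>N$ and joins $u$, put
$$f(w)=\lambda\big(f(u)-\theta\,\pi_t(f)\big).\tag{4}$$
Since $\lambda(1+\theta)\le1$, we have $|f|\le1$. For $t\ge N$ let
$$\beta_t=\prod_{j=N+1}^t\Big(1-\frac{\kappa v_j}{n_j}\Big),\qquad \gamma_t=\prod_{j=N+1}^t\Big(1-\frac{\kappa}{n_j}\Big).$$
Then $\beta_t\ge\gamma_t\asymp(N/t)^{\kappa/2}$. For two sets $A,A'$ with scores $f,f'$, put
$$\alpha_t=(\gamma_t/\beta_t)^2\,\mathbf 1\{\pi_t(f^2)\le3\beta_t,\ \pi_t(f'^2)\le3\beta_t\},$$
$$S_T(A,A')=\sum_{\substack{N\le t<T\\ v_{t+1}=0}}\alpha_t\big(f(w_{t+1})-\pi_t(f)\big)\big(f'(u_{t+1})-\pi_t(f')\big),\qquad J_T=\sum_{\substack{N\le t<T\\ v_{t+1}=0}}\gamma_t^2 .$$
Our test takes $N=\lfloor(I_T/L)^{1/\lambda^2}\rfloor$ for a large constant $L$, and rejects $\mathbb P_1$ when
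$$\max_A S_T(A,A)\ge c_0J_T,\qquad c_0=\lambda p_1(1-p_1)/4.\tag{5}$$

**Theorem 4.** *For each $T$, take a schedule satisfying Assumption 4 with the same $q_0$.*

*(i) If $I_T$ is bounded, then $\mathbb P_\theta|_{\mathcal G_T}$ and $\mathbb P_1|_{\mathcal G_T}$ are mutually contiguous.*

*(ii) If $I_T\to\infty$, then both error probabilities of the test (5) tend to zero.*

**Corollary 1.** *Under Assumption 3 with $q=q_T$, a consistent test of $\mathbb P_1$ against $\mathbb P_\theta$ exists if and only if*
$$T(1-q_T)/T^{\theta(2-\theta)}\to\infty.$$
*If this ratio is bounded, the two laws are mutually contiguous on $\mathcal G_T$.*

The next theorem concerns the infinite history $\mathcal G_\infty$.

**Theorem 5.** *Suppose that Assumption 4 holds.*

*(i) If $I_\infty(\theta)<\infty$, then $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ are equivalent on $\mathcal G_\infty$ for every $\theta'\in(\theta,1]$. Moreover, $\mathbb P_\theta$-almost surely, every labeling of any finite set of non-initial nodes has positive probability given $\mathcal G_\infty$.*

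*(ii) If $I_\infty(\theta)=\infty$, then $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ are singular on $\mathcal G_\infty$ for every $\theta'\in(\theta,1]$. Moreover, the partition of all nodes into groups agrees $\mathbb P_\theta$-almost surely with a $\mathcal G_\infty$-measurable partition.*

For example, let the edge-steps occur at the times $\lceil j^{1/s}\rceil$, $j\ge1$, with $0<s<1$. There are about $T^s$ of them by time $T$. The partition is recoverable exactly when $\theta\le1-\sqrt{1-s}$, and all larger values of $\theta$ give equivalent laws.

### 4.2. Snapshot

A snapshot is a function of the history. The upper bounds, contiguity and equivalence above therefore also hold when only snapshots are observed. Our positive results use the timestamps, and we do not prove that a single snapshot attains the same threshold.

## 5. A change point of $\theta$

Let $\mathbb P^{(N)}$ be the law with parameter $1$ in the first $N$ steps and parameter $\theta$ afterwards. This is a case of the change point model of [15]. Below the threshold, a late change is almost invisible without labels, however long one watches afterwards. We use this fact to obtain contiguity in both directions.

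**Theorem 6.** *Fix $B<\infty$ and $t_1\ge1$. Let $E$ be an event prescribing the labels of some, possibly none, of the nodes added in the first $t_1$ steps. There are $C$ and $N_1$, depending also on $B$ and $t_1$, such that for all $N\ge N_1$, all $T$, and all deterministic schedules with $I_T\le B$,*
$$D\big(\mathbb P^{(N)}(\cdot\mid E)|_{\mathcal G_T}\,\big\|\,\mathbb P_1|_{\mathcal G_T}\big)\le C\big(N^{-\lambda^2}\log N+N^{-1/2}\log^{3/2}N\big).$$

## 6. Proofs

We use three standard inequalities.

- *Azuma–Hoeffding.* If $\xi_s$ are martingale differences in a fixed Euclidean space and $|\xi_s|\le a_s$, then the maximal norm $\Xi$ of their partial sums satisfies $\mathbb E\exp(c\,\Xi^2/\sum a_s^2)\le2$.
- *Freedman* [10]. A martingale started at $0$, with increments bounded by $b$ and predictable variation at most $s^2$, reaches $x>0$ with probability at most $\exp(-x^2/(2s^2+2bx/3))$.
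- *The entropy inequality.* For probability measures $Q,M$, a variable $X$ and an event $F$,
$$\mathbb E_QX\le D(Q\|M)+\log\mathbb E_Me^X,\qquad Q(F)\log\frac1{M(F)}\le D(Q\|M)+\log2.\tag{6}$$

The schedule is deterministic unless we say otherwise. For $0\le a\le2$ and $1\le s\le t$,
$$\prod_{j=s+1}^t\Big(1-\frac{av_j}{n_j}\Big)\le C\Big(\frac st\Big)^{a/2}\exp\Big(\sum_{j=s+1}^t\frac{1-v_j}{j}\Big).\tag{7}$$

Define $h(k)\in\mathbb R^K$ by $h(k)_j=(\mathbf 1\{k=j\}-p_j)/\sqrt{p_j}$. Then $\sum_kp_kh(k)=0$ and $\langle h(g_w),h(g_u)\rangle=\psi(w,u)$. Let $m_t=\pi_t(h(g))$, so that $|m_t|^2=\sum_k(P_t^k-p_k)^2/p_k$ and $m_0=0$. Each step adds $h(g_w)+h(g_u)$ to $n_tm_t$. By Lemma 1, this increment has mean $\theta m_t$ in a vertex-step and $2m_t$ in an edge-step. Hence
$$m_{t+1}=\Big(1-\frac{(2-\theta)v_{t+1}}{n_{t+1}}\Big)m_t+\zeta_{t+1},\qquad|\zeta_{t+1}|\le\frac C{t+1},\tag{8}$$
where the $\zeta_t$ are martingale differences.

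### 6.1. Two labelings of one history

Fix $T$, and let $\mathbb P$ be either $\mathbb P_\theta$ or $\mathbb P^{(N)}(\cdot\mid E)$. Write $G$ for the observed history up to time $T$. Define a law on a history with two labelings by
$$Q(G,g,g')=\frac{\mathbb P(G,g)\,\mathbb P(G,g')}{\mathbb P(G)}.$$
Both $(G,g)$ and $(G,g')$ have law $\mathbb P$ under $Q$. In this subsection, primes mark quantities computed from $g'$, and $\|\cdot\|_r$ is the norm of $L^r(Q)$. Put
$$r_t(e)=\frac{\mathbb P(e_{t+1}=e\mid\mathcal F_t)}{\mathbb P_1(e_{t+1}=e\mid\mathcal G_t)},\qquad Z_t=\sum_e\mathbb P_1(e_{t+1}=e\mid\mathcal G_t)\,r_t(e)r_t'(e).$$

We construct a second law $M$ on triples one step at a time. The two initial labelings are independent. The probability of the next edge and the new labels is the product of the two transition probabilities under $\mathbb P$, divided by $Z_t\,\mathbb P_1(e_{t+1}=e\mid\mathcal G_t)$. These probabilities sum to one by the definition of $Z_t$.

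**Lemma 2.** *Let $\Lambda=\mathbb E_Q\sum_{t<T}\log Z_t$. Then*
$$\Lambda=D\big(\mathbb P|_{\mathcal G_T}\|\mathbb P_1|_{\mathcal G_T}\big)+D(Q\|M).$$

*Proof of Lemma 2.* By construction, $M(G,g,g')=\mathbb P(G,g)\mathbb P(G,g')/(\mathbb P_1(G)\prod_{t<T}Z_t)$. Thus $\log(Q/M)=\sum_{t<T}\log Z_t-\log(\mathbb P(G)/\mathbb P_1(G))$. Take expectations under $Q$. ∎

Define
$$O_t=\pi_t\big(h(g)h(g')^{\mathsf T}\big),\qquad b_t=|m_t|+|m_t'|,\qquad Y_t=\sum_k1/P_t^k .$$
We use the Frobenius norm for matrices. Both $|O_t|$ and $b_t$ are bounded. Under $Q$ the labelings are independent given $G$, so
$$R_T=\mathbb E_Q|O_T|^2\qquad\text{when }\mathbb P=\mathbb P_\theta.\tag{9}$$
Call $t$ *balanced* if $P_t^k,P_t'^k\ge p_k/2$ for all $k$. If $t$ is not balanced, then $b_t\ge c$.

**Lemma 3.** *Suppose that step $t+1$ has parameter $\theta$.*

*(a) In an edge-step, $0\le Z_t-1\le C(|O_t|^2+b_t^2)$.*

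*(b) In a vertex-step, $Z_t\le Y_t$. If $t$ is balanced, then also $|Z_t-1|\le Cb_t^2(|O_t|+b_t^2)$.*

*(c) In either case,*
$$\Big|\mathbb E_M[O_{t+1}\mid\text{past}]-\Big(1-\frac\kappa{n_{t+1}}\Big)O_t\Big|\le\frac{C}{n_{t+1}}\big(b_t+(1-v_{t+1})|O_t|\big).$$

*Proof of Lemma 3.* Drop the index $t$, and put
$$\Gamma_{kl}=\pi\{g=k,\ g'=l\}-P^kP'^l=\sqrt{p_kp_l}\,(O-mm'^{\mathsf T})_{kl}.$$
In an edge-step, if $w$ has labels $(k,l)$, then (2) gives
$$\sum_u\pi(u)\,r(w,u)r'(w,u)=1+\lambda^2\frac{\Gamma_{kl}}{P^kP'^l}.\tag{10}$$
Hence $Z=1+\lambda^2\sum_{k,l}\Gamma_{kl}^2/(P^kP'^l)$, which proves (a) at balanced times. At other times (a) follows from $b\ge c$ and
$$Z\le\sum_{k,l}\frac{\pi\{g=k,g'=l\}^2}{P^kP'^l}\le K.$$

In a vertex-step, $r(u)=\theta+\lambda p_{g_u}/P^{g_u}\le Y$ and $\pi(r')=1$, so $Z\le Y$. The rest of (b) follows from
$$Z=1+\lambda^2\sum_{k,l}\Gamma_{kl}\Big(\frac{p_k}{P^k}-1\Big)\Big(\frac{p_l}{P'^l}-1\Big).$$

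For (c), note that the step adds $\Delta=h(g_w)h(g_w')^{\mathsf T}+h(g_u)h(g'_u)^{\mathsf T}$ to $n_tO_t$. We must show that
$$|\mathbb E_M[\Delta\mid\text{past}]-(1+\lambda^2)O_t|\le C\big(b+(1-v_{t+1})|O_t|\big).$$
Since $\Delta$ is bounded, we may assume that $t$ is balanced.

In a vertex-step, replacing $P^k,P'^k$ by $p_k$ and $Z$ by $1$ changes the transition law of $M$ by at most $Cb$ in total variation. After the replacement, $u$ has law $\pi$. Independently in the two labelings, $w$ copies the label of $u$ with probability $\lambda$ and otherwise draws a label from $p$. The mean of $\Delta$ is then exactly $(1+\lambda^2)O_t$.

In an edge-step, (10) and (a) show that the law of each endpoint is within $C(|O_t|+b)$ of $\pi$. So the mean of $\Delta$ has norm at most $C(|O_t|+b)$. ∎

The next lemma is the main step in all the upper bounds. Let $\Lambda_N=\mathbb E_Q\sum_{t<N\wedge T}\log Z_t$.

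**Lemma 4.** *There is a constant $\delta\in(0,1/2]$ with the following property. Let $1\le N\le T$ and $I_T\le\delta N^{\lambda^2}$. If $\mathbb P=\mathbb P^{(N)}(\cdot\mid E)$, assume also that $N\ge4t_1$. Put $\rho=N^{-1/2}+\|m_N\|_4$ and $\omega=\|O_N\|_2$. Then*
$$\Lambda\le2\Lambda_N+CI_TN^\kappa(\rho+\omega)^2+CN\rho^2(\rho+\omega),\tag{11}$$
$$\mathbb E_Q|O_T|^2\le C(N/T)^\kappa\big((\rho+\omega)^2+\Lambda/N\big).\tag{12}$$

*Proof of Lemma 4.* The constants below do not depend on $\delta\le1/2$. For $N\le t\le T$, the hypothesis gives
$$\sum_{N<j\le T}\frac{1-v_j}j\le N^{-\lambda^2}I_T\le\delta,\qquad t-V_t\le t^\kappa I_T\le t/2.\tag{13}$$
Solve (8) from time $N$, and apply (7) with $a=2-\theta=1+\lambda$. Since $\sum_{s\le t}s^{-2}(s/t)^{1+\lambda}\le C/t$, the Azuma–Hoeffding inequality gives
$$\|b_t\|_4\le C\rho\,(N/t)^{1/2}.\tag{14}$$
By time $t$, at least $t/4$ nodes have received independent labels with law $p$. Since $\mathbb E[1/(1+\mathrm{Bin}(n,p_k))]\le1/((n+1)p_k)$, we have $\mathbb E_QY_t\le C$, and so $\|\log Y_t\|_4\le C$.

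We next bound the overlap. Let $\xi_{t+1}=O_{t+1}-\mathbb E_M[O_{t+1}\mid\text{past}]$, and put
$$\Xi=\max_{N\le t\le T}\Big|\sum_{s=N+1}^t\frac{\xi_s}{\gamma_s}\Big|,\qquad W=\max_{N\le t\le T}\frac{|O_t|}{\gamma_t}.$$
We have $|\xi_s|\le C/s$, and $\sum_{s>N}(s\gamma_s)^{-2}\le C/N$ because $\kappa<1$. Therefore $\mathbb E_Me^{cN\Xi^2}\le2$. By (6) and Lemma 2,
$$\|\Xi\|_2^2\le C(1+\Lambda)/N.$$
Lemma 3(c), (13) and the discrete Gronwall inequality give the pathwise bound
$$W\le C\Big(|O_N|+\Xi+\sum_{t=N}^{T-1}\frac{b_t}{t\gamma_t}\Big).$$
By (14), the last sum has $L^2(Q)$ norm at most $C\rho\sum_{t\ge N}t^{-1}(N/t)^{(1-\kappa)/2}\le C\rho$. Thus
$$\|W\|_2\le C\big(\rho+\omega+\sqrt{\Lambda/N}\big),\tag{15}$$
which proves (12).

Now split $\Lambda-\Lambda_N$ into three parts. By Lemma 3(a), the edge-steps contribute at most
$$CI_TN^\kappa\big(\|W\|_2^2+\rho^2\big).$$
By Lemma 3(b), the balanced vertex-steps contribute at most
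$$C\sum_{t=N}^{T-1}\|b_t\|_4^2\big(\gamma_t\|W\|_2+\|b_t\|_4^2\big)\le CN\rho^2\big(\|W\|_2+\rho^2\big).$$
Here we used $\sum_{t\ge N}(N/t)^{1+\kappa/2}\le CN$. Time $t$ is unbalanced with probability at most $C\rho^4(N/t)^2$. By Hölder's inequality, the remaining vertex-steps therefore contribute at most
$$C\sum_{t=N}^{T-1}\|\log Y_t\|_4\,\rho^3(N/t)^{3/2}\le CN\rho^3.$$
Insert (15), and use $\rho\le C$ and $I_TN^\kappa\le\delta N$. The terms containing $\Lambda$ are at most
$$C\delta\Lambda+C\rho^2\sqrt{N\Lambda}\le(C\delta+\tfrac14)\Lambda+C'N\rho^4.$$
Choose $\delta$ with $C\delta\le1/4$. Since $\Lambda$ is finite, rearranging gives (11). ∎

### 6.2. The scores

Fix $N$ and an $\mathcal F_N$-measurable set $A$ of nodes, with score $f$. Put
$$\mu=\pi_N(A),\qquad x_t^j=\pi_t(f\mathbf 1\{g=j\}),\qquad y_t=\pi_t(f^2).$$
Let $a=q_0/4$, and let $\sigma$ be the first time $t\ge N$ at which $\max_k|p_k/P_t^k-1|>t^{-a}$. The score is always computed with $\theta$, even when the true parameter is $\theta'$.

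**Lemma 5.** *Suppose that Assumption 4 holds.*

*(a) For $\theta'\in[\theta,1]$, we have $\mathbb P_{\theta'}(\sigma<\infty)\to0$ as $N\to\infty$, uniformly in the schedule.*

*(b) For each $\eta\in(0,1)$ there is $N_0$, uniform in the schedule, with the following property. Let $N\ge N_0$, and let $A$ be nonempty and contained in one group $k$. With $\mathbb P_\theta$-probability at least $1-\eta-\mathbb P_\theta(n_N\mu<N_0)$, we have $\sigma=\infty$ and, for all $t\ge N$ and all $j$,*
$$|P_t^j-p_j|\le\eta,\qquad y_t\le3\mu\beta_t,\qquad|x_t^j-\mu\beta_t\mathbf 1\{j=k\}|\le\eta\mu\beta_t.$$

*(c) If $\theta'\in(\theta,1]$, then $x_t^j-P_t^j\pi_t(f)=o(\beta_t)$ for all $j$, $\mathbb P_{\theta'}$-almost surely on $\{\sigma=\infty\}$.*

*Proof of Lemma 5.* Summation by parts and Assumption 4 give
$$\sum_{j=s+1}^t\frac{v_j}{n_j}\ge\frac{q_0}2\log\frac ts-C.\tag{16}$$
By (8) with parameter $\theta'$, the vector $m_t$ is a sum of martingale differences bounded by $Cs^{-1}(s/t)^{q_0/2}$, $s\le t$. Hence $\mathbb P_{\theta'}(|m_t|>ct^{-a})\le2\exp(-c't^{q_0/2})$. Summing over $t\ge N$ proves (a).

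Let $\lambda'=1-\theta'$. In a vertex-step under $\mathbb P_{\theta'}$, equations (1) and (4) give the conditional means
$$\mathbb E\big[f(u)\mathbf 1\{g_u=j\}\big]=\Big(\theta'+\lambda'\frac{p_j}{P_t^j}\Big)x_t^j,$$
$$\mathbb E\big[f(w)\mathbf 1\{g_w=j\}\big]=\lambda\lambda'\frac{p_j}{P_t^j}x_t^j+\lambda(\theta'-\theta)p_j\pi_t(f).$$
Also $\pi_t\big((f-\theta\pi_t(f))^2\big)\le y_t$, so for $t<\sigma$,
$$\mathbb E\big[f(u)^2+f(w)^2\big]\le(1+t^{-a})(1+\lambda^2)y_t.$$
In an edge-step, $x_t^j$ and $y_t$ have zero drift by Lemma 1.

Put $z_t=(x_t^j/\beta_t)_{j\le K}$, $\tilde y_t=y_t/\beta_t$ and $\Pi z=z-p\sum_jz^j$. For $N\le t<\sigma$, the formulas above give
$$z_{t+1}=z_t-c_t\Pi z_t+O(t^{-1-a}|z_t|)+\xi_{t+1},\qquad c_t=\frac{v_{t+1}\lambda(\theta'-\theta)}{n_{t+1}-\kappa},\tag{17}$$
$$\tilde y_{t+1}\le(1+Ct^{-1-a})\tilde y_t+\xi'_{t+1}.\tag{18}$$
Here $\xi,\xi'$ now denote the martingale differences of $z$ and $\tilde y$. Since $|f|\le1$, their conditional variances are at most $C\tilde y_t/(t^2\beta_t)$. By (18), $\mathbb E[\tilde y_t\mathbf 1\{t<\sigma\}\mid\mathcal F_N]\le C\mu$. Given $\mathcal F_N$, the two martingales stopped at $\sigma$ therefore have total variance at most
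$$C\mu\sum_{t\ge N}\frac1{t^2\beta_t}\le\frac{C\mu}N.\tag{19}$$

For (b), take $\theta'=\theta$, so that $c_t=0$. By Doob's inequality, both stopped martingales stay below $\eta\mu/4$ in norm, except with conditional probability at most $C/(\eta^2n_N\mu)$. We have $z_N^j=\mu\mathbf 1\{j=k\}$, $\tilde y_N=\mu$ and $\sum_{t\ge N}t^{-1-a}\le CN^{-a}$. Now (a), (17), (18) and Gronwall's inequality prove (b).

For (c), work on $\{\sigma=\infty\}$. By (19), the tails $\tau_t=\sum_{s>t}\xi_s$ exist and tend to zero almost surely. Put $\tilde z_t=z_t+\tau_t$. Since $\Pi^2=\Pi$ and the coordinates of $\Pi z$ sum to zero, (17) gives
$$\Pi\tilde z_{t+1}=(1-c_t)\Pi\tilde z_t+c_t\Pi\tau_t+O(t^{-1-a}|z_t|),\qquad\sum_j\tilde z^j_{t+1}=\sum_j\tilde z^j_t+O(t^{-1-a}|z_t|).$$
As $0\le c_t\le1$, the quantity
$$\sup_s|\tau_s|+\Big|\sum_j\tilde z_t^j\Big|+\max\Big(|\Pi\tilde z_t|,\ \sup_s|\Pi\tau_s|\Big)$$
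grows by a factor of at most $1+Ct^{-1-a}$ per step. So $z_t$ is bounded, and the error terms are summable. By (16), $\sum c_t=\infty$, and the first recursion gives $\Pi z_t\to0$. Since $P_t^j\to p_j$, (c) follows. ∎

We record three consequences. First, on the event of Lemma 5(b) for two sets $A,A'$ in groups $k,k'$, equation (3) shows that the compensator of $S_T(A,A')$ equals
$$\lambda\mu\mu'J_T\Big(\frac{\mathbf 1\{k=k'\}}{p_k}-1+O(\eta)\Big).\tag{20}$$

Second, for $t<\sigma$ and under any $\mathbb P_{\theta'}$, the corresponding summand of $S_T$ has conditional second moment at most $C\alpha_t^2\pi_t(f^2)\pi_t(f'^2)\le C\gamma_t^2$. Let $\widetilde S_T$ be the martingale part of $S_T$, stopped at $\sigma$. By martingale convergence and Kronecker's lemma,
$$\mathbb E\widetilde S_T^2\le CJ_T,\qquad\text{and}\qquad\widetilde S_T/J_T\to0\ \text{ a.s. if }J_\infty=\infty.\tag{21}$$

Third, each existing node gains an edge at step $t+1$ with conditional probability at least $\theta/n_t$. Its degree therefore dominates a sum of independent Bernoulli variables with divergent mean. So Lemma 5(b) applies to any fixed single node with probability tending to one as $N\to\infty$. For an initial node, this is uniform in the schedule.

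### 6.3. Proofs of the theorems

*Proof of Theorem 1.* For the upper bound, take $\mathbb P=\mathbb P_\theta$ and $N=\lceil(1+I_T/\delta)^{1/\lambda^2}\rceil$. Each edge-step contributes at most $\log K$ to $\Lambda_N$. By Lemma 3(b) and Jensen's inequality, the $j$th vertex-step, if it occurs at step $t+1\le N$, contributes at most $\log\mathbb E Y_t\le\log(Cn_N/j)$. Hence
$$\Lambda_N\le N\log K+\sum_{j\le N}\log(Cn_N/j)\le C'N.$$
If $N>T$, then $\Lambda=\Lambda_N$. Otherwise (11) applies with $\rho,\omega\le C$. In both cases Lemma 2 gives $H_T\le\Lambda\le CN$, which is the upper bound. By (9) and (12), we also obtain
$$R_T\le C\big((1+I_T^{1/\lambda^2})/T\big)^\kappa.\tag{22}$$
When $N>T$, this holds simply because $R_T\le C$.

For the lower bound, take $N=\lfloor(I_T/L)^{1/\lambda^2}\rfloor$ as in the test (5), and assume $N\ge1$. Since $\sum_{t\le N}t^{-\kappa}\le N^{\lambda^2}/\lambda^2$, for $L>\lambda^{-2}$ we have $N<T$ and
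$$J_T\ge cN^\kappa\big(I_T-N^{\lambda^2}/\lambda^2\big)\ge c(L-\lambda^{-2})N.$$
Under $\mathbb P_1$, each $S_T(A,A)$ is a martingale with increments bounded by $4$ and predictable variation at most $9J_T$. There are at most $2^{n_0+N}$ sets $A$. If $L$ is large enough, Freedman's inequality gives
$$\mathbb P_1(\text{reject})\le2^{n_0+N}e^{-cJ_T}\le e^{-N}.\tag{23}$$

Under $\mathbb P_\theta$, let $A$ be group $1$ of $G_N$. Then $\mu=P_N^1$, which is at least $p_1/2$ when $\sigma>N$. For small $\eta$, the compensator (20) equals $\lambda\big(p_1(1-p_1)+O(\eta)\big)J_T\ge2c_0J_T$. By Lemma 5, (21) and Chebyshev's inequality,
$$\mathbb P_\theta(\text{reject})\to1\quad\text{as }N\to\infty,\tag{24}$$
uniformly in $T$ and the schedule. Now (6) gives $H_T\ge N/2-\log2$ once $N$ exceeds a constant. For bounded $N$ the lower bound is trivial. ∎

*Proof of Theorem 2.* The schedule is observed and has the same law under both measures. So $H_T$ is the average of the divergences for fixed schedules. The variable $I_T$ is a sum of independent $[0,1]$-valued variables, with $\mathbb EI_T\asymp(1-q)T^{\lambda^2}$. Thus $\mathbb E\exp(I_T/(1+\mathbb EI_T))\le e^{e-1}$, and
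$$\mathbb E\big[I_T^{1/\lambda^2}\big]\le C\big(1+T(1-q)^{1/\lambda^2}\big).\tag{25}$$
This gives the upper bound.

By the strong law and a monotone coupling, there is $q_0=q_0(q_*)$ such that the inequality in Assumption 4 holds with probability at least $3/4$, for every $q\ge q_*$. Also $\operatorname{Var}I_T\le\mathbb EI_T$. If $\mathbb EI_T\ge16$, then $I_T\ge\mathbb EI_T/2$ with probability at least $3/4$, and Theorem 1 gives the lower bound. If $\mathbb EI_T<16$, the lower bound is trivial. ∎

*Proof of Theorem 3.* The upper bound follows from (22), (25) and Jensen's inequality.

We next show that $R_T\ge cT^{-\kappa}$. It suffices to treat a fixed schedule satisfying Assumption 4. Let $A$ consist of one initial node. Fix a small $\eta$, and a constant $N$ for which the event of Lemma 5(b) has probability at least $1/2$. For $T\ge N$, put
$$\varphi(w,u)=f(w)f(u)\mathbf 1\{y_T\le3\beta_T\}.$$
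This function is $\mathcal G_T$-measurable. Since $\mu\ge1/n_N$,
$$\mathbb E\sum_{w,u}\pi_T(w)\pi_T(u)\varphi(w,u)\psi(w,u)=\mathbb E\Big[\Big|\sum_jx_T^jh(j)\Big|^2\mathbf 1\{y_T\le3\beta_T\}\Big]\ge c\beta_T^2.$$
By Cauchy–Schwarz, the left side is at most $3\beta_T\sqrt{R_T}$. Hence $R_T\ge c\beta_T^2\ge cT^{-\kappa}$. For $T<N$, the terms with $w=u$ already give $R_T\ge c$.

Put $\varepsilon=1-q$ and $X=T\varepsilon^{1/\lambda^2}$. It remains to show that $R_T\ge c\varepsilon^{\kappa/\lambda^2}$ when $X$ exceeds a large constant.

We bound $H_{t+1}-H_t$ by the chain rule. In an edge-step, the conditional divergence is at most the conditional $\chi^2$ divergence. The mean of the latter is $\mathbb E_Q(Z_t-1)$, with $Q$ taken at horizon $t$ and averaged over schedules. By Lemma 3(a) and (9), this is at most $C(R_t+\mathbb E|m_t|^2)$.

In a vertex-step, convexity bounds the mean conditional divergence by
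$$\mathbb E\log\pi_t(r_t^2)=\mathbb E\log\Big(1+\lambda^2\sum_k\frac{(p_k-P_t^k)^2}{P_t^k}\Big).$$
The logarithm is at most $C|m_t|^2$ if $\min_kP_t^k\ge c$, and it never exceeds $\log(1+Kn_t)$. Since $n_tP_t^k$ dominates $\mathrm{Bin}(t,q_*p_k)$, the first case fails with exponentially small probability. Therefore
$$H_{t+1}-H_t\le C\big(\varepsilon R_t+\mathbb E|m_t|^2+e^{-ct}\big).\tag{26}$$

By Theorem 2, there is a constant $\delta_1>0$ such that $T_1=\lceil\delta_1T\rceil$ satisfies $H_T-H_{T_1}\ge cX$ for large $X$. From (8),
$$\mathbb E|m_{t+1}|^2\le\Big(1-\frac{(1+\lambda)q}t\Big)\mathbb E|m_t|^2+\frac C{t^2}.$$
If $(1+\lambda)q\ge1+\lambda/2$, this gives $\mathbb E|m_t|^2\le C/t$. Otherwise $\varepsilon\ge c$, so that $X\ge cT$, and the recursion still gives $\mathbb E|m_t|^2\le Ct^{-q_*/2}$. In both cases, the last two terms of (26) sum to $o(X)$ over $T_1\le t<T$, uniformly as $X\to\infty$. Hence
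$$\varepsilon\sum_{t=T_1}^{T-1}R_t\ge cX.$$
Finally, $\pi_T(u)\ge(n_t/n_T)\pi_t(u)$, so conditional Jensen gives $R_T\ge(n_t/n_T)^2R_t\ge cR_t$ for $T_1\le t\le T$. Thus $R_T\ge cX/(\varepsilon T)=c\varepsilon^{\kappa/\lambda^2}$. ∎

*Proof of Theorem 4.* Part (ii) is (23)–(24).

For (i), we use Theorem 6, whose proof below depends only on Section 6.1. Fix $\eta>0$, and let $B$, $t_1$ and $E$ be as in that theorem. We claim that there is $C_\eta$, depending also on $B$ and $t_1$, such that whenever $I_T\le B$ and $F\in\mathcal G_T$,
$$\mathbb P_\theta(F)\le C_\eta\mathbb P_1(F)+\eta,\qquad\mathbb P_1(F)\le C_\eta\mathbb P_\theta(F\cap E)+\eta.\tag{27}$$

By (6), either $\mathbb P_\theta(F)\le\eta$ or $\mathbb P_1(F)\ge\exp(-(H_T+\log2)/\eta)$. Since $H_T$ is bounded by Theorem 1, the first inequality follows.

By Theorem 6 and Pinsker's inequality, we can fix $N$ so that $\mathbb P_1(F)\le\mathbb P^{(N)}(F\mid E)+\eta$. Each transition probability in (1)–(2) is at least $\theta$ times its value at parameter $1$. Hence $\mathbb P^{(N)}\le\theta^{-N}\mathbb P_\theta$ on labeled histories. Also $\mathbb P^{(N)}(E)\ge(\min_kp_k)^{t_1}$. This proves the second inequality.

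With no labels prescribed, (27) gives mutual contiguity. ∎

*Proof of Corollary 1.* The ratio in the statement is of the same order as $\mathbb EI_T$. If it is bounded, then $I_T$ is tight. The inequalities (27) hold for all deterministic schedules with $I_T\le B$, so averaging them gives mutual contiguity. The same argument along a subsequence excludes a consistent test whenever the ratio does not tend to infinity.

If the ratio tends to infinity, then $I_T\to\infty$ in probability. The inequality in Assumption 4 holds with probability arbitrarily close to one when $q_0$ is small. The constants $L$ and $c_0$ of the test do not depend on $q_0$. Thus (23)–(24) give consistency. ∎

*Proof of Theorem 5.* Suppose that $I_\infty(\theta)<\infty$. Then (27) holds for every $T$ with the same constants, and it extends to $F\in\mathcal G_\infty$ by approximation. Hence $\mathbb P_\theta$ and $\mathbb P_1$ are equivalent on $\mathcal G_\infty$. The same holds for each $\theta'\in(\theta,1)$, because $I_\infty(\theta')\le I_\infty(\theta)$.

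Let $E$ prescribe finitely many non-initial labels, and let $F=\{\mathbb P_\theta(E\mid\mathcal G_\infty)=0\}$. Then $\mathbb P_\theta(F\cap E)=0$. By (27), $\mathbb P_1(F)=0$, and so $\mathbb P_\theta(F)=0$. There are countably many events $E$, which proves (i).

Suppose now that $I_\infty(\theta)=\infty$. Then $J_\infty=\infty$ for every $N$. For fixed nodes $i,j$ and large $N$, define
$$F_N^{ij}=\Big\{\liminf_{T\to\infty}\frac{S_T(\{i\},\{j\})}{J_T}>0\Big\}\in\mathcal G_\infty.$$
For small $\eta$, the bracket in (20) is bounded away from zero. It is positive if $g_i=g_j$ and negative otherwise. By Lemma 5(b) and (21),
$$\mathbb P_\theta\big(F_N^{ij}\,\triangle\,\{g_i=g_j\}\big)\to0\qquad\text{as }N\to\infty.$$
So $\{g_i=g_j\}$ belongs to the $\mathbb P_\theta$-completion of $\mathcal G_\infty$. There are countably many pairs, and hence the partition is recoverable.

Taking $j=i$ gives $\mathbb P_\theta(F_N^{ii})\to1$. Under $\mathbb P_{\theta'}$ with $\theta'>\theta$, Lemma 5(c) and (3), with parameter $\theta'$, show that the compensator of $S_T(\{i\},\{i\})$ is $o(J_T)$ on $\{\sigma=\infty\}$. By (21),
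$$\mathbb P_{\theta'}(F_N^{ii})\le\mathbb P_{\theta'}(\sigma<\infty)\to0.$$
The two laws are therefore singular. ∎

*Proof of Theorem 6.* Constants may now depend on $B$ and $t_1$. Take $\mathbb P=\mathbb P^{(N)}(\cdot\mid E)$. In the first $N$ steps the graph is independent of the labels, so the divergence is zero if $T\le N$.

Let $T>N$. We have $r_t\equiv1$ for $t<N$, and hence $\Lambda_N=0$. For $t_1\le t<N$, under both $\mathbb P$ and $M$, old endpoints have law $\pi_t$ and new labels are independent with law $p$. Thus $m_t$ under $\mathbb P$, and $O_t$ under $M$, both satisfy (8) with parameter $1$.

Since $\sum_{j\le T}(1-v_j)/j\le B$, inequality (7) bounds the product of the coefficients from time $s$ to time $N$ by $C(s/N)^{1/2}$. Moreover, $\sum_{s\le N}s^{-2}(s/N)\le C\log N/N$. The Azuma–Hoeffding inequality gives
$$\rho^2\le\frac{C\log N}N,\qquad\mathbb E_M\exp\Big(\frac{cN|O_N|^2}{\log N}\Big)\le2.$$
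By (6) and Lemma 2, $\omega^2\le C(1+\Lambda)\log N/N$. For large $N$, Lemma 4 applies and yields
$$\Lambda\le C\big(N^{-\lambda^2}\log N+N^{-1/2}\log^{3/2}N\big)(1+\Lambda).$$
When $N$ is large enough, the factor in front of $1+\Lambda$ is at most $1/2$, so $\Lambda$ is at most twice that factor. Lemma 2 completes the proof. ∎

## References

[1] L. Addario-Berry, L. Devroye, G. Lugosi and V. Velona, Broadcasting on random recursive trees, *Ann. Appl. Probab.* 32 (2022).

[2] C. Alves, R. Ribeiro and R. Sanchis, Preferential attachment random graphs with edge-step functions, *J. Theoret. Probab.* 34 (2021).

[3] A.-L. Barabási and R. Albert, Emergence of scaling in random networks, *Science* 286 (1999).

[4] J. Banks, C. Moore, J. Neeman and P. Netrapalli, Information-theoretic thresholds for community detection in sparse networks, *Proc. COLT* (2016).

[5] A. Ben-Hamou and V. Velona, Inference in balanced community modulated recursive trees, arXiv:2305.15206.

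[6] S. Bhamidi, R. Fan, N. Fraiman and A. Nobel, Community modulated recursive trees and population dependent branching processes, arXiv:2004.02697.

[7] F. Chung and L. Lu, *Complex Graphs and Networks*, American Mathematical Society, 2006.

[8] H. Crane and M. Xu, Root and community inference on the latent growth process of a network, *J. R. Stat. Soc. Ser. B* 86 (2024).

[9] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Broadcasting on trees and the Ising model, *Ann. Appl. Probab.* 10 (2000).

[10] D. A. Freedman, On tail probabilities for martingales, *Ann. Probab.* 3 (1975).

[11] B. Hajek and S. Sankagiri, Community recovery in a preferential attachment graph, arXiv:1801.06818.

[12] S. Kakutani, On equivalence of infinite product measures, *Ann. of Math.* 49 (1948).

[13] M. Lelarge and L. Miolane, Fundamental limits of symmetric low-rank matrix estimation, *Probab. Theory Related Fields* 173 (2019).

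[14] E. Mossel, J. Neeman and A. Sly, Reconstruction and estimation in the planted partition model, *Probab. Theory Related Fields* 162 (2015).

[15] H. Tian, B. Zhang and R. Jiang, A new preferential model with homophily for recommender systems, arXiv:2204.11819.

[16] J. Wang and M. Xu, Community detection on a randomly growing network, arXiv:2606.07447.

[17] Y. Wang and J. Wang, Consistent hub community detection in ultra-sparse preferential-attachment networks, arXiv:2612.30402.
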